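\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{\LARGE\bf Boundary Layers and Converse Positive-Real and Bounded-Real Lemmas for Stable Parabolic PDE Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask when the operator inequalities used to test passivity and $L_2$ gain of coupled linear PDEs have a bounded, coercive solution. We consider exponentially stable second-order parabolic systems on smooth bounded domains of any dimension, with finitely many distributed or boundary inputs and outputs. The feedthrough may vanish, and no controllability or observability is assumed. Suppose the coefficients and the distributed input profile are polynomial and the Popov function is nonsingular at some frequency. We prove that a solution exists if and only if, for both the system and its adjoint, the Popov function is nonnegative and dominates an explicit matrix at high frequency. This matrix is the dissipation in the boundary layer of the frequency response plus an inverse power of the frequency. Sufficiency holds for all smooth data. Examples show that two heat equations with the same transfer function can differ in feasibility, and that a feasible passivity inequality may have no solution with polynomial kernels.
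\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
Coupled parabolic Partial Differential Equations (PDEs) describe heat transfer, diffusion and chemical reaction. Their input-output properties are usually proved with a quadratic storage functional. When this functional is equivalent to the squared $L_2$ norm, it also bounds the state in passive or small-gain interconnections.

In this paper, we ask when such a functional exists. On a domain $\Omega\subset\R^d$ with boundary $\Gamma$, we consider
\begin{align}
\dot x&=\mc Lx+B_1w,\qquad \mc L=\textstyle\sum_{|\alpha|\le2}A_\alpha(s)\partial_s^\alpha,\notag\\
F_0x&=g_0w,\quad F_1x=g_1w\quad\text{on }\Gamma,\label{eq:PDE}\\
y&=\int_\Omega C_ax+\int_\Gamma(C_0x+C_1\partial_\nu x)+D_1w.\notag
\end{align}
Here $x(s,t)\in\R^n$, $w(t)\in\R^m$, $y(t)\in\R^q$, and $F_0$, $F_1$ are boundary operators of order zero and one. We call a bounded, coercive, self-adjoint $\mc P$ on $L_2^n(\Omega)$ a \emph{storage operator} if it satisfies the Linear Operator Inequality (LOI)
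\begin{equation}\label{eq:LOI}
2\re\ip{\mc Px}{\mc Lx+B_1w}\le J(w,y)
\end{equation}
for all $x\in H^2$ and $w$ which obey the boundary conditions. Let $G$ be the transfer function. We treat two supply rates $J$, each with its Popov function $\Phi$.
\begin{enumerate}
\item \textbf{$L_2$ Gain:} $J=\gamma^2|w|^2-|y|^2$ with $\gamma>0$, and $\Phi(\omega)=\gamma^2I-G(i\omega)^*G(i\omega)$.
\item \textbf{Passivity:} $m=q$, $J=2\re\ip wy$, and $\Phi(\omega)=G(i\omega)+G(i\omega)^*$.
\end{enumerate}

For $d=1$, Shivakumar and Peet~\cite{SP} used~\eqref{eq:LOI} as a sufficient condition. They tested it with Linear Matrix Inequalities (LMIs) by giving $\mc P$ polynomial kernels, an approach since extended to synthesis~\cite{SDP}. Their gain computations showed little conservatism, which raises the question of a converse. For ODEs, the answer is the Kalman--Yakubovich--Popov lemma~\cite{Willems}.

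\begin{thm}\label{th:ODE}
For a minimal, exponentially stable ODE system, the matrix version of~\eqref{eq:LOI} has a solution $P>0$ if and only if $\Phi(\omega)\ge0$ for all real $\omega$.
\end{thm}

The infinite-dimensional versions known to us do not settle the question for~\eqref{eq:PDE}. The frequency theorem of~\cite{LY} uses a strict frequency inequality, whereas passivity with a distributed input and no feedthrough has $\Phi(\infty)=0$. For singular problems, sufficient conditions for a bounded solution appear in~\cite{Pandolfi,Curtain}. The general theory~\cite{AS,BHK,Reis} admits solutions that are unbounded or not coercive. In~\cite{BHK}, both properties are recovered under $L^2$-exact controllability and observability or, in the strict case, under one of these or a group hypothesis. None of these is expected of a diffusion with finitely many inputs and outputs. Coercive functionals for systems without outputs are studied in~\cite{MS,MR}.

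We show that the condition missing from Theorem~\ref{th:ODE} comes from the boundary. At high frequency, the response of~\eqref{eq:PDE} is a power series in $1/(i\omega)$ plus a boundary layer of width $\omega^{-1/2}$. The amplitude $\beta_N$ of the layer is the amount by which the first $N$ terms of the series miss the boundary conditions. Our main result, Theorem~\ref{th:main}, applies to stable parabolic systems with polynomial $A_\alpha$, $B_1$ and $\det\Phi\not\equiv0$. It states that a storage operator exists if and only if $\Phi\ge0$ and, for some $N$ and $\epsilon>0$, both the system and its adjoint satisfy
\begin{equation*}
\Phi(\omega)\ge\epsilon\big(\omega^{1/2}\beta_N(i\omega)^*\beta_N(i\omega)+\omega^{-2N}I\big)
\end{equation*}
for large $\omega$. The test is pointwise in frequency and requires no spectral factorization.

For necessity, we show that a violation would make the PDE behave like a lossless system on a large subspace. Theorem~\ref{th:layer} excludes this inside the boundary layer, by analytic continuation. Theorem~\ref{th:margin} excludes it on polynomials, by counting eigenvalues. Theorem~\ref{th:suff} proves sufficiency. These results concern arbitrary storage operators. Section~\ref{sec:ex} shows that polynomial kernels are strictly more conservative for passivity.

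%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation}
We write $Z=L_2^n(\Omega)$ and denote by $H^2$ the corresponding Sobolev space. The data are real and the spaces are complexified. This does not affect feasibility, since a complex solution of~\eqref{eq:LOI} can be averaged with its conjugate. For a Hermitian matrix, $\Phi[v]=v^*\Phi v$. The symbol $\lesssim$ means inequality up to a constant. A function of $r$ \emph{has an expansion} if it is asymptotic to a series $\sum_{k\ge k_0}a_kr^{-k}$, $k\in\mathbb Z$, as $r\to\infty$. It is \emph{flat} if this series is zero. In proofs, we scale the output so that $\gamma=1$. Note that $J(0,y)\le0$ for both supply rates.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Coupled Parabolic PDEs and Their Adjoints}\label{sec:class}
In this section, we define the class of systems and state the standard results that we use. The domain $\Omega$ is bounded and $C^\infty$, with inward unit normal $\nu$. All data in~\eqref{eq:PDE} are $C^\infty$ on $\bar\Omega$ or $\Gamma$. The boundary operators are
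\begin{equation*}
F_0x=\Pi_0x,\qquad F_1x=\Pi_1\partial_\nu x+Tx,
\end{equation*}
where $\Pi_0$, $\Pi_1$ are smooth families of orthogonal projections whose ranks add to $n$, $T=\Pi_1T$ is a tangential differential operator of order at most one, and $g_j=\Pi_jg_j$.

Let $\mc X$ be the space of pairs $(x,w)\in H^2\times\C^m$ which satisfy the boundary conditions. For such a pair, $\dot x$ and $y$ denote the right-hand sides in~\eqref{eq:PDE}. Let $\mc A$ be the restriction of $\mc L$ to $X=\{x:(x,0)\in\mc X\}$, and let $R(\lambda)=(\lambda-\mc A)^{-1}$.

\begin{defn}
System~\eqref{eq:PDE} is \emph{stable and parabolic} if the following hold.
\begin{enumerate}
\item For $s\in\bar\Omega$ and real $\theta\ne0$, the eigenvalues of $\sum_{|\alpha|=2}A_\alpha(s)\theta^\alpha$ have positive real parts.
\item $(\lambda-\mc L,F_0,F_1)$ satisfies the Lopatinskii--Shapiro condition with parameter $\re\lambda\ge0$.
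\item $\mc A$ has no spectrum in $\re\lambda\ge0$.
\end{enumerate}
\end{defn}

We assume this throughout. On $\Gamma$, define $A_\nu=\sum_{|\alpha|=2}A_\alpha\nu^\alpha$ and $K=A_\nu^{-1/2}$. The eigenvalues of $K$ lie in a compact subset of the open sector $|\arg k|<\pi/4$. At zero tangential frequency, Condition 2 says that
\begin{equation*}
\Lambda\psi:=(\Pi_0\psi,-\Pi_1K\psi)
\end{equation*}
is a bijection from $\C^n$ to $\operatorname{ran}\Pi_0\times\operatorname{ran}\Pi_1$. For $d=1$, this is the whole condition.

The stable parabolic systems of~\cite{SP} are included. Boundary conditions which couple the two ends of $[0,L]$ become local for the state $(x(s),x(L-s))$ on $[0,L/2]$, and the output term in $x_s$ is integrated by parts.

To define the adjoint, write Green's formula as
\begin{align*}
\ip{\mc Lx}{p}-\ip{x}{\mc L^\dagger p}&=\ip{x}{A_\nu^T\partial_\nu p+T'p}_\Gamma\\
&\quad-\ip{\partial_\nu x}{A_\nu^Tp}_\Gamma,
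\end{align*}
where $\mc L^\dagger$ is the formal adjoint and $T'$ is tangential of order at most one. For $v\in\C^q$, let
\begin{align*}
\kappa_1&=C_1^Tv-A_\nu^Tp,\\
\kappa_0&=A_\nu^T\partial_\nu p+T'p+C_0^Tv-T^*\kappa_1.
\end{align*}
The \emph{adjoint system} is
\begin{align}
&\dot p=\mc L^\dagger p+C_a^Tv,\quad (I-\Pi_1)\kappa_1=(I-\Pi_0)\kappa_0=0,\notag\\
&y^\dagger=\int_\Omega B_1^Tp+\int_\Gamma(g_0^T\kappa_0+g_1^T\kappa_1)+D_1^Tv.\label{eq:adj}
\end{align}
After its boundary conditions are multiplied by invertible matrices, it has the form~\eqref{eq:PDE}. We mark its objects with $\dagger$. Green's formula gives
\begin{equation}\label{eq:dual}
\ip{\dot x}{p}+\ip yv=\ip{x}{\dot p}+\ip{w}{y^\dagger}
\end{equation}
for $(x,w)\in\mc X$ and $(p,v)\in\mc X^\dagger$. We use three known facts.

\noindent\textbf{F1} (\cite{AV}, \cite[Sec.~3.3]{Grubb}). For $\re\lambda\ge0$ and $f\in Z$,
\begin{equation*}
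(1+|\lambda|)\norm{R(\lambda)f}+\norm{R(\lambda)f}_{H^2}\lesssim\norm f.
\end{equation*}

\noindent\textbf{F2} (\cite[Secs.~1.5, 1.6]{Grubb}). $\mc A^\dagger=\mc A^*$, and the adjoint system is stable and parabolic.

\noindent\textbf{F3}. There is a bounded, coercive, self-adjoint $\mc P_0$ with $\re\ip{\mc P_0x}{\mc Ax}\le0$ on $X$. Indeed, $-\mc A$ has bounded imaginary powers~\cite{Seeley}, and a bounded analytic semigroup on a Hilbert space with this property is similar to a contraction semigroup~\cite{LeMerdy}.

For $\lambda$ in the resolvent set, let $H(\lambda)w$ be the unique $x$ with $(x,w)\in\mc X$ and $\dot x=\lambda x$. Its output is $G(\lambda)w$. Both $H$ and $G$ are holomorphic.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Operator Inequality in Discrete Time}
The operators of the previous section are unbounded. We now replace them with bounded ones by the usual Cayley transform. For $(x,w)\in\mc X$, define
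\begin{equation*}
\xi=(x-\dot x)/\sqrt2,\qquad \xi^+=(x+\dot x)/\sqrt2.
\end{equation*}
Then $x=\sqrt2R(1)\xi+H(1)w$. Hence $(\xi,w)$ ranges over all of $Z\times\C^m$, and
\begin{equation}\label{eq:disc}
\xi^+=\mb A\xi+\mb Bw,\qquad y=\mb C\xi+\mb Dw
\end{equation}
with bounded operators. The spectrum of $\mb A=2R(1)-I$ lies in the open unit disc together with the point $-1$. Inequality~\eqref{eq:LOI} becomes
\begin{equation}\label{eq:dLOI}
\ip{\mc P\xi^+}{\xi^+}-\ip{\mc P\xi}{\xi}\le J(w,y).
\end{equation}
Set $z=(1+\lambda)/(1-\lambda)$. Substituting $\dot x=\lambda x$ shows that~\eqref{eq:disc} has transfer function $G(\lambda)$ and that
\begin{equation}\label{eq:dH}
(z-\mb A)^{-1}\mb B=(1-\lambda)H(\lambda)/\sqrt2.
\end{equation}

\begin{lem}\label{lem:dual}
The Cayley transform of~\eqref{eq:adj} is $(\mb A^*,\mb C^*,\mb B^*,\mb D^*)$, and $G^\dagger=G^T$. If $\mc P$ is a storage operator for~\eqref{eq:PDE}, with $\gamma=1$ in the gain case, then $\mc P^{-1}$ is one for~\eqref{eq:adj}.
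\end{lem}
\begin{proof}
Let $\eta,\eta^+$ be the Cayley variables of $(p,v)$. Then~\eqref{eq:dual} reads
\begin{equation*}
\ip{\xi^+}{\eta}+\ip yv=\ip{\xi}{\eta^+}+\ip{w}{y^\dagger},
\end{equation*}
which proves the first statement. In the gain case,~\eqref{eq:dLOI} says that $(\xi,w)\mapsto(\xi^+,y)$ is a contraction for the weight $\mc P\oplus I$. Its adjoint is then a contraction for $\mc P^{-1}\oplus I$.

In the passivity case,~\eqref{eq:dLOI} at $\xi=0$ gives $\mb D+\mb D^*\ge0$. We may therefore take $(y+w)/\sqrt2$ as input and $(y-w)/\sqrt2$ as output, and do the same in the adjoint. This preserves the displayed identity and reduces the claim to the gain case.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Boundary Layer of the Frequency Response}\label{sec:layer}
In this section, we define the matrix with which $\Phi$ is compared. For $\re\lambda\ge0$, let $\mu=\sqrt\lambda$ with $|\arg\mu|\le\pi/4$. For an integer $N\ge0$, define
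\begin{align}
H_N(\lambda)&=\textstyle\sum_{k=0}^{N-1}\lambda^{-k-1}\mc L^kB_1,\notag\\
\beta_N(\lambda)&=\begin{bmatrix}g_0-F_0H_N(\lambda)\\ \mu^{-1}\big(g_1-F_1H_N(\lambda)\big)\end{bmatrix},\notag\\
L_N(\omega)&=|\omega|^{1/2}\beta_N(i\omega)^*\beta_N(i\omega)+|\omega|^{-2N}I.\label{eq:L}
\end{align}
The map $\beta_N$ is a polynomial in $1/\mu$. It takes $\C^m$ into a fixed finite-dimensional space $\mc G_N$ of smooth boundary data, which carries the $L_2(\Gamma)$ inner product. Thus $L_N$ is an $m\times m$ matrix, found by differentiating the data and integrating over $\Gamma$. Since $\beta_{N+1}-\beta_N=O(|\lambda|^{-N-1})$, we have $L_{N+1}\lesssim L_N$ for $|\omega|\ge1$.

For smooth $\phi=(\phi_0,\phi_1)$ with $\phi_j=\Pi_j\phi_j$, let $\mc E(\lambda)\phi$ be the solution of
\begin{equation*}
\mc Lx=\lambda x,\qquad F_0x=\phi_0,\qquad \mu^{-1}F_1x=\phi_1.
\end{equation*}
Since $(\lambda-\mc L)H_N=B_1-\lambda^{-N}\mc L^NB_1$, uniqueness gives
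\begin{equation}\label{eq:split}
H=H_N+\lambda^{-N}R(\lambda)\mc L^NB_1+\mc E(\lambda)\beta_N.
\end{equation}
Near $\Gamma$, we use as coordinates the nearest boundary point $\sigma$ and the distance $\rho$ to it. Let $\chi(\rho)$ be a smooth cutoff supported in this collar, equal to one near $\rho=0$.

\begin{lem}\label{lem:layer}
Uniformly as $\lambda\to\infty$ in $\re\lambda\ge0$,
\begin{equation}\label{eq:E}
\mc E(\lambda)\phi=\chi(\rho)e^{-\mu\rho K(\sigma)}\Lambda^{-1}\phi(\sigma)+O(|\mu|^{-3/2}\norm\phi)
\end{equation}
in $Z$, for $\phi\in\mc G_N$. Moreover, $\norm{H(\lambda)}=O(|\mu|^{-1/2})$ and $G(\lambda)\sim\sum_{k\ge-1}G_k\mu^{-k}$.
\end{lem}

This is the classical construction of~\cite{VL}. A proof is given in the Appendix. The leading term of~\eqref{eq:E} has squared $H^1$ norm comparable to $|\mu|\norm\phi^2$. The first term of~\eqref{eq:L} therefore measures diffusive dissipation in the layer.

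%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Necessary Conditions for a Storage Operator}
Having defined $L_N$, we show that each of its two terms constrains $\Phi$. Given a storage operator, define on $\mc X$
\begin{equation*}
Q(x,w)=J(w,y)-2\re\ip{\mc Px}{\dot x}.
\end{equation*}
This Hermitian form is nonnegative, so $Q^{1/2}$ is a seminorm. It is bounded in the norm of $H^2\times\C^m$. Furthermore,
\begin{equation}\label{eq:QPhi}
Q(H(i\omega)v,v)=\Phi(\omega)[v],
\end{equation}
and in particular $\Phi\ge0$.

\begin{thm}\label{th:layer}
Suppose~\eqref{eq:PDE} is stable and parabolic and has a storage operator. Then, for every $N$ and all large $\omega$,
\begin{equation*}
L_N(\omega)\lesssim\Phi(\omega)+\omega^{-2N}I.
\end{equation*}
\end{thm}
\begin{proof}
Write $\omega=r^2$, $\beta=\beta_N(ir^2)$ and $\Psi=\Phi(r^2)+r^{-4N}I$. Suppose the claim is false.

\emph{Step 1: An input with a layer but little dissipation.} By Lemma~\ref{lem:layer}, $\Psi$ has an expansion. Since $\det\Psi\ge r^{-4Nm}$, so does $\Psi^{-1}$. By assumption, the operator $r\beta\Psi^{-1}\beta^*$ on $\mc G_N$ is unbounded as $r\to\infty$. Hence there is a unit vector $\phi\in\mc G_N$ such that $a(r)=\ip{\beta\Psi^{-1}\beta^*\phi}{\phi}$ satisfies $ra(r)\to\infty$.

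Let $v(r)=r^l\Psi^{-1}\beta^*\phi$ with $l\in\mathbb Z$. Then $\Psi[v]=r^{2l}a$ and $\norm{\beta v}\ge r^la$, so $\Psi[v]=o(r\norm{\beta v}^2)$. The function $\beta v$ has a nonzero expansion, so we can choose $l$ such that
\begin{equation*}
\beta v=\phi_*+O(r^{-1}),\quad\phi_*\ne0,\qquad\Psi[v]=o(r).
\end{equation*}

Let $\mc H=L_2^n(\Gamma\times(0,\infty))$ and $\psi=\Lambda^{-1}\phi_*$, and define
\begin{equation*}
e_t(\sigma,\tau)=\exp\big(-te^{i\pi/4}\tau K(\sigma)\big)\psi(\sigma).
\end{equation*}
For $f\in\mc H$, let $S_rf=\chi(\rho)f(\sigma,r\rho)\in Z$. Then $r^{1/2}\norm{S_rf}\to\norm f_{\mc H}$, and $S_{rt}e_1=S_re_t$ for $t>0$.

Now apply~\eqref{eq:split} to $x(r):=H(ir^2)v(r)$. The first term has an expansion. The second is $o(r^{-3/2})$ by F1, because $r^{-4N}|v|^2\le\Psi[v]=o(r)$. The third is given by~\eqref{eq:E}. Thus
\begin{equation}\label{eq:xr}
x(r)=\textstyle\sum_{k=0}^Mr^k\varphi_k+S_re_1+O(r^{-1})\quad\text{in }Z
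\end{equation}
for some $M\ge0$ and $\varphi_k\in Z$. Enlarge $M$ so that $v$ and $Gv$ are also polynomials in $r$ of degree at most $M$, up to $O(r^{-1})$.

\emph{Step 2: Isolating the layer.} Take finitely many $t_j>0$ and $c_j\in\C$ such that
\begin{equation}\label{eq:mom}
\textstyle\sum_jc_jt_j^k=0,\qquad k=0,\dots,M+2.
\end{equation}
Define $f=\sum c_je_{t_j}$ and $f^\bullet=\sum it_j^2c_je_{t_j}$. Consider the pair
\begin{equation*}
(u,w)=\textstyle\sum_jc_j\big(x(rt_j),v(rt_j)\big)\in\mc X,
\end{equation*}
for which $\dot u=r^2\sum it_j^2c_jx(rt_j)$. By~\eqref{eq:xr} and~\eqref{eq:mom}, its input and output are $O(r^{-1})$, and
\begin{equation*}
u=S_rf+O(r^{-1}),\qquad r^{-2}\dot u=S_rf^\bullet+O(r^{-1}).
\end{equation*}
By~\eqref{eq:QPhi} and the triangle inequality, $Q(u,w)=o(r)$. Hence $\re\ip{\mc Pu}{\dot u}=o(r)$. For any $\zeta\in\C$, it follows that
\begin{equation*}
r^2|\re\zeta|\ip{\mc Pu}{u}\le\norm{\mc P}\norm u\norm{\dot u-r^2\zeta u}+o(r).
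\end{equation*}
Divide by $r$ and let $r\to\infty$. With $\delta=(\norm{\mc P}\norm{\mc P^{-1}})^{-1}\le1$, we obtain
\begin{equation}\label{eq:skew}
\delta|\re\zeta|\,\norm f_{\mc H}\le\norm{f^\bullet-\zeta f}_{\mc H}.
\end{equation}
The pairs $(f,f^\bullet)$ form a linear subspace of $\mc H\times\mc H$, and~\eqref{eq:skew} holds on its closure $\mc Y$.

\emph{Step 3: Analytic continuation.} Fix $M+3$ distinct positive nodes $t_j$, with Lagrange polynomials $\ell_j$. Define
\begin{equation*}
f=e_t-\sum_j\ell_j(t)e_{t_j},\qquad h=\sum_ji(t^2-t_j^2)\ell_j(t)e_{t_j},
\end{equation*}
and put $\zeta=it^2$. For $t>0$, the coefficients of $f$ satisfy~\eqref{eq:mom}, so
\begin{equation}\label{eq:inY}
(f,\zeta f+h)\in\mc Y.
\end{equation}
The map $t\mapsto e_t\in\mc H$ is holomorphic in a sector around the positive axis, so~\eqref{eq:inY} holds in that sector too.

The quadrant $0<\arg t<\pi/2$ corresponds to the half-plane $\re\zeta<0$, on all of which $h$ is holomorphic. Suppose that $f$ is holomorphic in $\mc H$ and satisfies~\eqref{eq:inY} near a point $\zeta_0$ of this half-plane. The Taylor coefficients of $f$ and $h$ at $\zeta_0$ satisfy $(f_k,\zeta_0f_k+f_{k-1}+h_k)\in\mc Y$. By~\eqref{eq:skew},
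\begin{equation*}
\delta|\re\zeta_0|\,\norm{f_k}\le\norm{f_{k-1}}+\norm{h_k}.
\end{equation*}
The series of $f$ therefore converges for $|\zeta-\zeta_0|<\delta|\re\zeta_0|$, and its sum satisfies~\eqref{eq:inY}. Consequently $f$ continues, as an $\mc H$-valued function, along every path in the half-plane.

On any bounded range of $\tau$, the formula for $f$ is entire in $t$, so the continuation agrees with that formula. We conclude that $e_t\in\mc H$ whenever $0<\arg t<\pi/2$. But for $\arg t$ close to $\pi/2$, every eigenvalue of $te^{i\pi/4}K$ has negative real part. Then $e_t$ grows exponentially in $\tau$ wherever $\psi\ne0$, a contradiction.
\end{proof}

It remains to remove the term $\omega^{-2N}I$ from the right-hand side in Theorem~\ref{th:layer}. This is the only place where polynomial data are needed. We use Markov's inequality~\cite{Goet}: on a bounded Lipschitz domain, $\norm{\nabla x}\lesssim k^2\norm x$ for all polynomials $x$ of degree at most $k$.

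\begin{thm}\label{th:margin}
Suppose~\eqref{eq:PDE} is stable and parabolic, has a storage operator, and has polynomial $A_\alpha$ and $B_1$. If $\det\Phi(r^2)$ is flat, then $\det\Phi\equiv0$.
\end{thm}
\begin{proof}
\emph{Step 1: A sequence without dissipation.} Let $\mu=e^{i\pi/4}r$. The expansion of $\Phi$ is a singular matrix over the field of formal Laurent series in $1/\mu$. It therefore annihilates a formal series $v=\sum_{k\ge0}v_k\mu^{-k}$ with $v_0\ne0$. Let $v^{(l)}$ be the sum of the terms with $k\le l$. Since $\Phi=O(r^2)$, we have $\Phi[v^{(l)}]=O(r^{1-l})$. Theorem~\ref{th:layer} then gives
\begin{equation*}
r\norm{\beta_Nv^{(l)}}^2=O(r^{1-l}+r^{-4N})
\end{equation*}
for all $l$ and $N$. Hence $\beta_\infty v=0$, where $\beta_\infty$ and $H_\infty$ are the formal limits of $\beta_N$ and $H_N$.

Write $H_\infty v=\sum x_k\mu^{-k}$. Comparing coefficients in $\beta_\infty v=0$ and in $(\mu^2-\mc L)H_\infty v=B_1v$ gives
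\begin{equation*}
x_0=x_1=0,\quad (x_k,v_k)\in\mc X,\quad \mc Lx_k+B_1v_k=x_{k+2}.
\end{equation*}
The truncated pair $(x^{(l)},v^{(l)})\in\mc X$ satisfies $\dot x^{(l)}-\mu^2x^{(l)}=O(r^{1-l})$. By F1, $x^{(l)}-Hv^{(l)}=O(r^{1-l})$ in $H^2$. Thus $Q(x^{(l)},v^{(l)})=O(r^{1-l})$ for $l\ge1$, by~\eqref{eq:QPhi}. If $k$ were the first index with $Q(x_k,v_k)>0$, this quantity would be asymptotic to $r^{-2k}Q(x_k,v_k)$ for every $l\ge k$. That is impossible, so $Q(x_k,v_k)=0$ for all $k$.

Set $a_j=x_{2j}$ and $u_j=v_{2j}$. Then
\begin{equation*}
a_0=0,\quad u_0\ne0,\quad a_{j+1}=\mc La_j+B_1u_j,
\end{equation*}
and $Q$ vanishes on the span of the pairs $(a_j,u_j)\in\mc X$. Each $a_j$ is a polynomial of degree $O(j)$.

\emph{Step 2: The states $a_1,a_2,\dots$ are linearly dependent.} Suppose they are independent. Give $\mc V=\operatorname{span}\{a_1,\dots,a_k\}$ the inner product defined by $\mc P$. Let $\mc W\subset\mc V$ consist of the states of those pairs $\sum_{j=1}^{k-1}c_j(a_j,u_j)$ whose input and output are zero. Its codimension is at most $k_0=m+q+1$. For $x\in\mc W$, we have
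\begin{equation*}
x\in X,\qquad \mc Ax\in\mc V,\qquad \re\ip{\mc Px}{\mc Ax}=0.
\end{equation*}
The compression $\mc S$ of $\mc A$ to $\mc W$ is therefore skew-adjoint. It agrees with $\mc A$ on $\mc W'=\{x\in\mc W:\mc Ax\in\mc W\}$, which has codimension at most $k_0$ in $\mc W$.

By F1, there is $c>0$, independent of $k$, such that
\begin{equation*}
\norm{(i\omega-\mc A)x}_{\mc P}\ge c(1+|\omega|)\norm x_{\mc P},\quad x\in X,\ \omega\in\R.
\end{equation*}
Hence $\mc S/i$ has at most $k_0$ eigenvalues, counted with multiplicity, in any open interval with center $\omega$ and radius $c(1+|\omega|)$. Otherwise the associated spectral subspace would contain a nonzero element of $\mc W'$, violating this estimate.

Markov's inequality gives $\norm{\mc S}=O(k^4)$, so $O(\log k)$ such intervals cover the spectrum of $\mc S/i$. Thus $k-k_0\le\dim\mc W=O(\log k)$, which is false for large $k$.

\emph{Step 3: An exact null vector.} By Step 2, $\sum_{j=1}^kc_ja_j=0$ for some $k$, with $c_k=1$. Define
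\begin{equation*}
\big(a(\lambda),u(\lambda)\big)=\sum_{j=1}^kc_j\sum_{l=0}^{j-1}\lambda^{j-1-l}(a_l,u_l).
\end{equation*}
The inner sums telescope to give
\begin{equation*}
\lambda a-\mc La-B_1u=\textstyle\sum_jc_j(\lambda^ja_0-a_j)=0.
\end{equation*}
Thus $a=Hu$, and $\Phi(\omega)[u(i\omega)]=0$ for all $\omega$ by~\eqref{eq:QPhi}. The polynomial $u$ has leading coefficient $u_0\ne0$. Since $\Phi\ge0$, it follows that $\det\Phi\equiv0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Constructing a Storage Operator}
In the previous section, we obtained lower bounds on $\Phi$ from a storage operator. We now reverse the implication.

\noindent\textbf{Notation:} A system satisfies the \emph{layer condition} if $\Phi(\omega)\ge0$ for all real $\omega$ and there exist $N\ge0$, $\epsilon>0$ and $\omega_0\ge1$ such that
\begin{equation}\label{eq:LC}
\Phi(\omega)\ge\epsilon L_N(\omega)\qquad\text{for all }\omega\ge\omega_0.
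\end{equation}
By conjugation,~\eqref{eq:LC} then holds for $\omega\le-\omega_0$ as well.

A \emph{history} $\mb u$ is a finitely supported input sequence $(w_k)_{k<0}$, applied to~\eqref{eq:disc} from the zero state. Let $\xi_{\mb u}$ be the state at time zero, and let $J_{\mb u}=\sum_{k<0}J(w_k,y_k)$.

\begin{lem}\label{lem:reach}
If a stable parabolic system satisfies the layer condition, then $\norm{\xi_{\mb u}}^2\lesssim J_{\mb u}$ for all histories $\mb u$.
\end{lem}
\begin{proof}
Define
\begin{equation*}
\hat w(\lambda)=\frac{\sqrt2}{1-\lambda}\sum_{k\ge0}w_{-1-k}z^k.
\end{equation*}
By Lemma~\ref{lem:layer}, both $G$ and the function~\eqref{eq:dH} are $O(|z+1|^{-3/4})$ near $z=-1$ in $|z|\ge1$. The Cauchy integrals for their Laurent coefficients can thus be moved to the unit circle. With $\lambda=i\omega$, this gives
\begin{equation}\label{eq:pars}
\xi_{\mb u}=\frac1{2\pi}\int_\R H\hat w\,d\omega,\quad J_{\mb u}\ge\frac1{2\pi}\int_\R\Phi[\hat w]\,d\omega.
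\end{equation}
The second relation is Parseval's identity. In the gain case, $G$ is bounded on the axis and the outputs at times $k\ge0$ have been dropped.

The function $\Phi$ is real analytic and is positive definite for $|\omega|\ge\omega_0$. So $\det\Phi$ has finitely many real zeros, each of finite order. Choose a polynomial $f_0(z)$, vanishing only at their images, such that $|f_0|^2I\lesssim\Phi$ for $|\omega|\le\omega_0$. Let $f=(z-1)^Nf_0$. Its zeros lie on the unit circle and differ from $-1$, so $f(\mb A)$ is invertible.

Since $\xi_{\mb u}=\sum\mb A^k\mb Bw_{-1-k}$, multiplying $\hat w$ by $f$ multiplies $\xi_{\mb u}$ by $f(\mb A)$. Also, $H_Nf\hat w$ is rational, is $O(\lambda^{-2})$, and has no pole except $\lambda=1$. Its integral is therefore zero, and
\begin{equation}\label{eq:fA}
2\pi f(\mb A)\xi_{\mb u}=\int_\R(H-H_N)f\hat w\,d\omega.
\end{equation}

For $|\omega|\le\omega_0$, the integrand has norm $\lesssim\Phi[\hat w]^{1/2}$. For $|\omega|>\omega_0$, by~\eqref{eq:split},~\eqref{eq:E} and F1, it equals
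\begin{equation*}
\chi e^{-\mu\rho K}\Lambda^{-1}\beta_Nf\hat w+O\big(|\omega|^{-1}L_N[\hat w]^{1/2}\big).
\end{equation*}
By Cauchy--Schwarz and~\eqref{eq:LC}, the low frequencies and this error term contribute $\lesssim(\int\Phi[\hat w]\,d\omega)^{1/2}$ to~\eqref{eq:fA}.

For the remaining term, substitute $\omega=\pm r^2$. On each half-line, its integral is bounded at the point $(\sigma,\rho)$ by a constant times
\begin{equation*}
\int_{\sqrt{\omega_0}}^\infty e^{-cr\rho}\,\big|(\beta_N\hat w)(\sigma)\big|\,r\,dr,\qquad c>0.
\end{equation*}
The Laplace transform is bounded on $L_2(0,\infty)$. Squaring and integrating over $\rho$ and $\sigma$, we obtain a constant times
\begin{equation*}
\int_{|\omega|>\omega_0}|\omega|^{1/2}\norm{\beta_N\hat w}^2d\omega\lesssim\int_\R\Phi[\hat w]\,d\omega
\end{equation*}
as an upper bound. The claim follows from~\eqref{eq:pars} and~\eqref{eq:fA}.
\end{proof}

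The next proof uses Willems' available storage and required supply~\cite{Willems}. It combines them with F3 through an infimum similar to the parallel sum of~\cite{AD}.

\begin{thm}\label{th:suff}
If~\eqref{eq:PDE} is stable and parabolic, and both it and its adjoint satisfy the layer condition, then it has a storage operator.
\end{thm}
\begin{proof}
Over a finite horizon, the stacked outputs of~\eqref{eq:disc} from the initial state $\xi$ are $\mb y=\mc O\xi+\mc T\mb w$. Apply a sequence $\mb v$ to the adjoint in reverse order. By Lemma~\ref{lem:dual}, the state reached is $\mc O^*\mb v$ and the outputs are the entries of $\mc T^*\mb v$. Lemma~\ref{lem:reach} for the adjoint gives $c>0$, independent of the horizon, such that
\begin{equation*}
c\,\mc O\mc O^*\le I-\mc T\mc T^*\quad\text{or}\quad c\,\mc O\mc O^*\le\mc T+\mc T^*
\end{equation*}
for gain and passivity, respectively. In the first case, $[\sqrt c\,\mc O\ \ \mc T]$ is a contraction. In the second,
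\begin{equation*}
2\re\ip{\mb w}{\mb y}\ge2\re\ip{\mc O^*\mb w}{\xi}+c\norm{\mc O^*\mb w}^2.
\end{equation*}
In both cases, $-\sum J(w_k,y_k)\le\norm\xi^2/c$.

Let $V_a(\xi)$ be the supremum of $-\sum J(w_k,y_k)$ over all inputs and horizons. For a fixed horizon, the supremum is a Hermitian form in $\xi$. It is nonnegative and nondecreasing in the horizon, because $J(0,y)\le0$. Thus $V_a$ is a bounded nonnegative Hermitian form. Concatenating inputs gives $V_a(\xi^+)\le V_a(\xi)+J(w,y)$.

Let $V_0(\xi)=\ip{\mc P_0\xi}{\xi}$, so that $V_0(\mb A\xi)\le V_0(\xi)$ by F3. Define
\begin{equation*}
V(\xi)=\inf_{\mb u}\Big\{\tfrac12V_a(2\xi-\xi_{\mb u})+\tfrac12J_{\mb u}+V_0(\xi-\xi_{\mb u})\Big\}.
\end{equation*}
The expression in braces is a nonnegative Hermitian form in $(\xi,\mb u)$, so $V$ is a Hermitian form. Taking $\mb u=0$ shows that $V$ is bounded. Lemma~\ref{lem:reach} and the coercivity of $V_0$ show that $V$ is coercive.

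Now fix $\xi$, $w$ and $\mb u$, and let $e=\xi-\xi_{\mb u}$. Replace $\xi$ by $\xi^+$ and append $w$ to the history. The states $\xi\pm e$ both receive the input $w$ and produce the outputs $y\pm\mb Ce$, while $e$ becomes $\mb Ae$. The expression in braces therefore increases by at most
\begin{align*}
\tfrac12J(w,y+\mb Ce)&+\tfrac12J(w,y-\mb Ce)\\
&=J(w,y)+J(0,\mb Ce)\le J(w,y).
\end{align*}
Taking the infimum over $\mb u$ shows that the operator representing $V$ satisfies~\eqref{eq:dLOI}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Positive-Real and Bounded-Real Lemmas}
We now combine the preceding two sections to obtain the main result.

\begin{thm}\label{th:main}
Suppose~\eqref{eq:PDE} is stable and parabolic, and let $J$ be the gain or the passivity supply rate. Consider the following statements.
\begin{enumerate}
\item[A)] Inequality~\eqref{eq:LOI} has a bounded, coercive, self-adjoint solution.
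\item[B)] $\Phi(\omega)\ge0$ for all real $\omega$, and there exist $N\ge0$ and $\epsilon>0$ such that, for all large $\omega$,
\begin{equation*}
\Phi(\omega)\ge\epsilon L_N(\omega),\qquad\Phi^\dagger(\omega)\ge\epsilon L_N^\dagger(\omega).
\end{equation*}
\end{enumerate}
Then B implies A. If $A_\alpha$ and $B_1$ are polynomial and $\det\Phi\not\equiv0$, then A and B are equivalent. They are also equivalent for smooth data if $\det\Phi(r^2)$ is not flat.
\end{thm}
\begin{proof}
Since $G^\dagger=G^T$, the matrices $\Phi(\omega)$ and $\Phi^\dagger(\omega)$ have the same smallest eigenvalue. Hence B implies A by Theorem~\ref{th:suff}.

Suppose A holds. Then $\Phi\ge0$ by~\eqref{eq:QPhi}. Either by assumption or by Theorem~\ref{th:margin}, $\det\Phi(r^2)$ has a nonzero expansion. Since $\Phi=O(\omega)$, there is $N$ such that $\Phi\ge\omega^{-2N}I$ for large $\omega$, and the same holds for $\Phi^\dagger$. By Lemma~\ref{lem:dual}, Theorem~\ref{th:layer} applies to both the system and its adjoint. This gives B.
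\end{proof}

For passivity with one input, $\Phi\equiv0$ only if $G\equiv0$, so the rank assumption then excludes only the zero transfer function. When $\Phi\ge0$ and its determinant is not flat,~\eqref{eq:LC} says that $\operatorname{tr}(\Phi^{-1}L_N)$ is bounded at infinity. This is decided by the leading term of a scalar expansion, which the recursion in the Appendix provides.

\begin{cor}\label{cor:gen}
Suppose~\eqref{eq:PDE} is stable and parabolic, with smooth data.
\begin{enumerate}
\item If $\gamma\ge\norm G_{H_\infty}$ and $\gamma>\norm{G(\infty)}$, then the gain LOI has a storage operator if and only if $g_0=0$ and $C_1=C_1\Pi_1$.
\item Suppose $\Pi_0=0$ and $g_1$, $C_0$, $C_1$, $D_1$ vanish. If $\Phi\ge0$ and $\Phi(\omega)\gtrsim\omega^{-2}I$ for large $\omega$, then the passivity LOI has a storage operator.
\end{enumerate}
\end{cor}
\begin{proof}
1) Both Popov functions have positive definite limits. For every $N$, the matrix $L_N$ is bounded at infinity exactly when $g_0=0$. By~\eqref{eq:adj}, $g_0^\dagger=0$ exactly when $(I-\Pi_1)C_1^T=0$.

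2) Here $\beta_1$ and $\beta_1^\dagger$ are $O(\omega^{-3/2})$, so $L_1$ and $L_1^\dagger$ are $O(\omega^{-2})$.
\end{proof}

Part 1 includes the critical level $\gamma=\norm G_{H_\infty}$ when this exceeds $\norm{G(\infty)}$. Its necessity half reflects the familiar fact that Dirichlet inputs are not $L_2$-admissible. Part 2 shows that the usual strict positive-real condition suffices under Neumann or Robin boundary conditions. Under Dirichlet conditions, the answer is different.

\begin{cor}\label{cor:heat}
Let $b,c$ be nonzero real polynomials, and consider
\begin{equation}\label{eq:heat}
\dot x=\Delta x+bw,\qquad x|_\Gamma=0,\qquad y=\int_\Omega cx.
\end{equation}
Let $j\ge0$ be the least integer such that $\Delta^jb$ or $\Delta^jc$ is not identically zero on $\Gamma$. The passivity LOI has a storage operator if and only if $\re G(i\omega)\ge0$ for all $\omega$ and
\begin{equation}\label{eq:rate}
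\liminf_{\omega\to\infty}\ \omega^{2j+3/2}\re G(i\omega)>0.
\end{equation}
For $j=0$, Condition~\eqref{eq:rate} is equivalent to $\int_\Gamma bc>0$.
\end{cor}
\begin{proof}
The last nonzero $\Delta^kb$ is harmonic, so it cannot vanish on $\Gamma$. Thus $j$ is finite. The adjoint exchanges $b$ and $c$, so $L_N+L_N^\dagger$ is comparable to $\omega^{-2j-3/2}$ for every $N>j$. By~\eqref{eq:split} with $N=1$ and~\eqref{eq:E},
\begin{equation}\label{eq:G}
G(\lambda)=\lambda^{-1}\!\int_\Omega bc-\lambda^{-3/2}\!\int_\Gamma bc+o(|\lambda|^{-3/2}).
\end{equation}
These are the first two heat content coefficients~\cite{BG}. Since~\eqref{eq:LOI} is affine in $w$, a storage operator must satisfy $\mc Pb=c$. Then $\int_\Omega bc>0$ and $G\not\equiv0$. Theorem~\ref{th:main} now gives the equivalence. Finally,~\eqref{eq:G} gives $\omega^{3/2}\re G(i\omega)\to2^{-1/2}\int_\Gamma bc$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
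\section{Examples}\label{sec:ex}
Both examples use~\eqref{eq:heat} on $\Omega=(0,1)$, and so belong to the class treated in~\cite{SP}.

\subsection{Example 1: The transfer function does not decide the LOI}
Let $b=c=s(1-s)/2$. Then $\mc P=I$ is a storage operator. Moreover, $G(\lambda)=\sum_kb_k^2/(\lambda+k^2\pi^2)$, where $b_k$ are the sine coefficients of $b$, so $G$ is strictly positive real.

Now let $b=1$ and $c=(s-2s^3+s^4)/24$. Since $s(1-s)/2=-\mc A^{-1}1$, $c=\mc A^{-2}1$ and $\mc A$ is self-adjoint, the transfer function is unchanged. However, $j=0$ and $bc=0$ on $\Gamma$. By Corollary~\ref{cor:heat}, there is no storage operator. Thus no condition on $\mc A$ and $G$ alone is equivalent to feasibility.

\subsection{Example 2: Polynomial kernels do not decide the LOI}
Let $b=1$ and $c=4s-1$. The forced response is symmetric about $s=1/2$, so $G$ is the same as for $b=c=1$, and $\re G(i\omega)>0$. Since $\int_\Gamma bc=2$, a storage operator exists. Suppose that one had the form used in~\cite{SP},
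\begin{align*}
(\mc Px)(s)=M(s)x(s)&+\int_0^sN_1(s,\theta)x(\theta)d\theta\\
&+\int_s^1N_2(s,\theta)x(\theta)d\theta,
\end{align*}
with polynomial $M$, $N_1$, $N_2$. For real $x\in X$,~\eqref{eq:LOI} gives
\begin{equation*}
\big[(\mc Px)x_s\big]_0^1\le\ip{(\mc Px)_s}{x_s}.
\end{equation*}
The operator $\mc P$ is bounded on $H^1$. The values $x_s(0)$, $x_s(1)$ can be changed arbitrarily by perturbations in $X$ which are small in $H^1$. Hence $(\mc Px)(0)=0$ for all $x\in X$, and so $N_2(0,\cdot)=0$. Now $\mc Pb=c$ gives $M(0)b(0)=c(0)$. Coercivity requires $M(0)>0$, which contradicts $b(0)c(0)<0$.

The passivity LMI of~\cite{SP} is therefore infeasible at every degree, although its operator inequality is feasible. This persists under small perturbations of $b$ and $c$ of any fixed degree. Indeed, $\Phi$ is bilinear in $(b,c)$, it is $O((1+|\omega|)^{-3/2})$ for every pair by~\eqref{eq:G}, and it is $\gtrsim(1+|\omega|)^{-3/2}$ for the pair above.

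%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS}
In this paper, we gave a necessary and sufficient frequency test for the positive-real and bounded-real operator inequalities. It applies to stable second-order parabolic systems in any dimension, with polynomial $A_\alpha$, $B_1$ and $\det\Phi\not\equiv0$. Beyond $\Phi\ge0$, it requires one matrix inequality at high frequency for the system and one for its adjoint. The case $\det\Phi\equiv0$ is not settled here, although Theorem~\ref{th:layer} still gives a necessary condition. The examples show that passivity, feasibility of the operator inequality, and feasibility with polynomial kernels are three different properties, even for the heat equation.

\begin{thebibliography}{99}
\bibitem{SP} S. Shivakumar and M. M. Peet, ``Computing input-output properties of coupled linear PDE systems,'' in \emph{Proc. American Control Conference}, 2019.
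\bibitem{SDP} S. Shivakumar, A. Das, and M. M. Peet, ``Dual representations and $H_\infty$-optimal control of partial differential equations,'' arXiv:2208.13104.
\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, 1972.
\bibitem{LY} A. L. Likhtarnikov and V. A. Yakubovich, ``The frequency theorem for equations of evolutionary type,'' \emph{Siberian Math. J.}, vol. 17, 1976.
\bibitem{Pandolfi} L. Pandolfi, ``Dissipativity and the Lur'e problem for parabolic boundary control systems,'' \emph{SIAM J. Control Optim.}, vol. 36, 1998.
\bibitem{Curtain} R. F. Curtain, ``Linear operator inequalities for strongly stable weakly regular linear systems,'' \emph{Math. Control Signals Syst.}, vol. 14, 2001.
\bibitem{AS} D. Z. Arov and O. J. Staffans, ``The infinite-dimensional continuous time Kalman--Yakubovich--Popov inequality,'' \emph{Oper. Theory Adv. Appl.}, vol. 171, 2007.
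\bibitem{BHK} J. A. Ball, S. ter Horst, and M. Kurula, ``The infinite-dimensional standard and strict bounded real lemmas in continuous time: The storage function approach,'' arXiv:2109.05495.
\bibitem{Reis} T. Reis, ``The infinite-dimensional dissipation inequality,'' arXiv:2508.18436.
\bibitem{MS} A. Mironchenko and F. L. Schwenninger, ``Quadratic ISS Lyapunov functions for linear analytic systems,'' arXiv:2303.15093.
\bibitem{MR} V. Mehrmann and T. Reis, ``Dissipative Hamiltonian representations of linear evolution equations,'' arXiv:2611.05063.
\bibitem{AV} M. S. Agranovich and M. I. Vishik, ``Elliptic problems with a parameter and parabolic problems of general type,'' \emph{Russian Math. Surveys}, vol. 19, 1964.
\bibitem{Grubb} G. Grubb, \emph{Functional Calculus of Pseudodifferential Boundary Problems}, 2nd ed. Birkh\"auser, 1996.
\bibitem{Seeley} R. Seeley, ``Norms and domains of the complex powers $A_B^z$,'' \emph{Amer. J. Math.}, vol. 93, 1971.
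\bibitem{LeMerdy} C. Le Merdy, ``The similarity problem for bounded analytic semigroups on Hilbert space,'' \emph{Semigroup Forum}, vol. 56, 1998.
\bibitem{VL} M. I. Vishik and L. A. Lyusternik, ``Regular degeneration and boundary layer for linear differential equations with small parameter,'' \emph{Uspekhi Mat. Nauk}, vol. 12, 1957.
\bibitem{Goet} P. Goetgheluck, ``Markov's inequality on locally Lipschitzian compact subsets of $\R^N$ in $L^p$-spaces,'' \emph{J. Approx. Theory}, vol. 49, 1987.
\bibitem{AD} W. N. Anderson and R. J. Duffin, ``Series and parallel addition of matrices,'' \emph{J. Math. Anal. Appl.}, vol. 26, 1969.
\bibitem{BG} M. van den Berg and P. B. Gilkey, ``Heat content asymptotics of a Riemannian manifold with boundary,'' \emph{J. Funct. Anal.}, vol. 120, 1994.
\end{thebibliography}

\appendix
We prove Lemma~\ref{lem:layer} of Section~\ref{sec:layer}.

\begin{proof}
Let $\Sigma=\{\tau:|\arg\tau|\le\pi/4\}\cup\{0\}$. Call $f(\sigma,\tau)$ a \emph{profile} if it is smooth on $\Gamma\times\Sigma$, holomorphic in $\tau$ in the interior, and decays exponentially in $|\tau|$ together with all derivatives. By the location of the eigenvalues of $K$, $e^{-\tau K}\psi$ is a profile for every smooth $\psi$. If $h$ is a profile, then so is
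\begin{align*}
f(\tau)=e^{-\tau K}\psi&+\frac K2\int_0^\tau e^{-(\tau-t)K}h(t)\,dt\\
&+\frac K2\int_0^\infty e^{-tK}h(\tau+t)\,dt,
\end{align*}
and $f-A_\nu\partial_\tau^2f=h$. Since $\Lambda$ is invertible, $\psi$ can be chosen to prescribe $\Pi_0f$ and $\Pi_1\partial_\tau f$ at $\tau=0$.

Substitute $\tau=\mu\rho$ and expand the coefficients of $\mc L$ in $\rho$. This gives the formal identity
\begin{equation*}
\mu^{-2}(\lambda-\mc L)=I-A_\nu\partial_\tau^2-\textstyle\sum_{k\ge1}\mu^{-k}\mc L_k.
\end{equation*}
The $\mc L_k$ are differential operators with coefficients smooth in $\sigma$ and polynomial in $\tau$, so they preserve profiles. Let $f_0=e^{-\tau K}\Lambda^{-1}\phi$. For $j\ge1$, define the profile $f_j$ by
\begin{align*}
&f_j-A_\nu\partial_\tau^2f_j=\textstyle\sum_{k=1}^j\mc L_kf_{j-k},\\
&\Pi_0f_j=0,\quad\Pi_1\partial_\tau f_j=-Tf_{j-1}\quad\text{at }\tau=0.
\end{align*}
Set $x_l=\chi(\rho)\sum_{j\le l}\mu^{-j}f_j(\sigma,\mu\rho)$. By Taylor's theorem and the decay of profiles, $(\lambda-\mc L)x_l=O(|\mu|^{1-l})$ in $Z$. On the boundary,
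\begin{equation*}
F_0x_l=\phi_0,\qquad F_1x_l=\mu\phi_1+\mu^{-l}Tf_l(\cdot,0).
\end{equation*}
Choose a smooth $a$ with $a=0$ and $\partial_\nu a=Tf_l(\cdot,0)$ on $\Gamma$. Then $\mc E\phi-x_l+\mu^{-l}a$ belongs to $X$, and F1 gives
\begin{equation*}
|\mu|^2\norm{\mc E\phi-x_l}+\norm{\mc E\phi-x_l}_{H^2}=O(|\mu|^{2-l}).
\end{equation*}
Each $\chi f_j(\sigma,\mu\rho)$ has norm $O(|\mu|^{-1/2})$ in $Z$. Taking $l=2$ proves~\eqref{eq:E} on a basis of $\mc G_N$, and hence on $\mc G_N$. The bound on $H$ follows from~\eqref{eq:split} with $N=0$.

Finally, the output is continuous on $H^2\times\C^m$, and the middle term of~\eqref{eq:split} is $O(|\lambda|^{-N})$ in $H^2$. Since $l$ and $N$ are arbitrary, it suffices to expand the output of $x_l$. Its boundary terms are Laurent polynomials in $\mu$ of degree at most one. For the integral over $\Omega$, expand $C_a$ and the volume element in $\rho$ and use
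\begin{equation*}
\int_0^\infty\rho^kf_j(\sigma,\mu\rho)\,d\rho=\mu^{-k-1}\int_0^\infty\tau^kf_j(\sigma,\tau)\,d\tau.
\end{equation*}
This gives the expansion of $G$.
\end{proof}

\end{document}
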